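# Anchor chains for online nonconvex optimization: A gradient is worth two dimensions or two derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the minimax regret of online nonconvex optimization when the learner sees only the value and the gradient of an adversarial loss at the point it plays. For Lipschitz losses on $[0,1]^d$, the regret is of order $T^{4/7}$ for $d=1$, $T^{5/8}$ for $d=2$, and $T^{(d-1)/d}$ for $d\ge3$, up to one logarithm at $d=3$. The best earlier guarantee we know of, $T^{(d+1)/(d+2)}$, ignores the gradient. We also find the optimal exponent for every order of Hölder smoothness. Compared with bandit feedback, the gradient either removes two dimensions or adds two orders of smoothness, whichever helps less. Our algorithms build on the general online-to-nonconvex conversion of Ahn, Magakyan and Cutkosky (2024), in which the anchor of each gradient probe is a free choice. We use this freedom to telescope the probes across spatial scales within a single round.

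## 1 Introduction

Online learning is usually run with first-order feedback. In each round $t=1,\dots,T$, the learner picks $y_t\in[0,1]^d$, pays $f_t(y_t)$, and observes
$$
\big(f_t(y_t),\ \nabla f_t(y_t)\big).
$$
For convex Lipschitz losses this gives regret $O(\sqrt T)$ (Zinkevich, 2003).

For nonconvex losses, regret against the best fixed point is understood under two other kinds of feedback. If the whole loss is revealed, the regret is $\widetilde O(\sqrt T)$ (Maillard and Munos, 2010). If only $f_t(y_t)$ is revealed, we have a continuum-armed bandit. For losses of smoothness $\alpha$, its rate is $T^{\rho(d,\alpha)}$, where
$$
\rho(d,\alpha):=\frac{d+\alpha}{d+2\alpha}.
$$
Here $\alpha=1$ means Lipschitz losses and $\alpha=2$ means Lipschitz gradients.

To our knowledge, the rate under first-order feedback has been open in every dimension. Even for Lipschitz losses on an interval, the known bounds leave everything between $T^{1/2}$ and $T^{2/3}$. It is not obvious that the gradient helps at all, since an adversary can change the gradient at a given point while barely changing the function.

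### 1.1 Our main result and approach

Define
$$
\theta(d,\alpha):=\max\{\rho(d-2,\alpha),\ \rho(d,\alpha+2)\}.
$$

> **Theorem 1 (Informal; see Section 5).** For every $d\ge1$ and $\alpha\ge1$, the minimax regret under first-order feedback is $T^{\theta(d,\alpha)}$, up to a factor $O(\log T)$. If $\alpha\le2$ and $d\ne\alpha+2$, it is $\Theta(T^{\theta(d,\alpha)})$.

We always have $\theta(d,\alpha)<\rho(d,\alpha)$. For the two standard classes, the exponents of $T$ are as follows.

| Losses | Feedback | $d=1$ | $d=2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|---|---|
| Lipschitz | value | $2/3$ | $3/4$ | $4/5$ | $(d+1)/(d+2)$ |
| Lipschitz | value and gradient (this work) | $4/7$ | $5/8$ | $2/3$ | $(d-1)/d$ |
| Smooth | value | $3/5$ | $2/3$ | $5/7$ | $(d+2)/(d+4)$ |
| Smooth | value and gradient (this work) | $5/9$ | $3/5$ | $7/11$ | $d/(d+2)$ |

Our starting point is the online-to-nonconvex conversion of Cutkosky et al. (2023). It rests on the fact that one gradient, taken at a uniformly random point of a segment, gives an unbiased estimate of the change in loss along that segment. In the original conversion, each segment begins where the previous round's segment ended. The changes then telescope over time, provided that the loss stays fixed.

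Ahn et al. (2024) observed that the starting point of the segment, its *anchor*, can be chosen arbitrarily. This is what makes the idea usable against changing losses. We connect each candidate point to a chain of anchors on coarser and coarser grids, so that the changes telescope for each loss separately. In each round we play either the candidate or a random point on one link of its chain.

A link of length $h$ gives an estimate of variance $O(h^2)$, which accounts for the two dimensions. Playing on such a link costs about $h^\alpha$, so in low dimension the longest links are too expensive. We compare the coarsest anchors through function values instead, and balancing the two sources of information gives the exponent $\rho(d,\alpha+2)$.

### 1.2 Related work

Gradients at random points of segments were used by Zhang et al. (2020) to find Goldstein stationary points. The conversion of Cutkosky et al. (2023) has since been adapted to function values (Kornowski and Shamir, 2024) and to noisy comparisons (Chayti et al., 2026). Kornowski (2026) shows that zero-respecting methods cannot improve its rate even with exact gradients. These works, like Ahn et al. (2024), concern stationarity for a fixed objective. For changing nonconvex losses, Hazan et al. (2017) study a local notion of regret, while Suggala and Netrapalli (2020) bound the usual regret using a global optimization oracle.

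The bandit rate for Lipschitz losses goes back to Kleinberg (2004) and Kleinberg et al. (2008); see Podimata and Slivkins (2021) for the adversarial case. Liu et al. (2021) obtain the exponent $\rho(d,\alpha)$ for stochastic problems with $\alpha>1$. The closest work on gradient feedback that we know is by Shekhar and Javidi (2021), who show that it reduces regret for a fixed function drawn from a Gaussian process. In regression, Hall and Yatchew (2007) show that derivative data can lower the effective dimension.

Several of our tools are borrowed. Chaining under partial feedback appears in Cesa-Bianchi et al. (2017). Our importance weights follow the nested bandits of Martin et al. (2022), where the increments along a path in a tree are given as feedback. Here they must be measured, one per round and at a cost. Sampling one term of a telescoping sum is the device of Rhee and Glynn (2015). The square-root regularizer comes from Audibert and Bubeck (2009), and Erez and Koren (2021) apply it to marginals. For $\alpha>2$ we use the information-ratio method (Russo and Van Roy, 2016; Bubeck et al., 2015) and semialgebraic geometry (Yomdin and Comte, 2004). Our lower bound combines the usual hidden bump with the costly revealing actions of Cesa-Bianchi et al. (2006).

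## 2 Preliminaries

Let $\mathcal X=[0,1]^d$ and $T\ge2$. We use the Euclidean norm for vectors and the induced operator norm for higher derivatives. Constants $c,C>0$, and those hidden in $O(\cdot)$, $\Theta(\cdot)$ and $\asymp$, depend only on $d$ and $\alpha$. We abbreviate $\theta=\theta(d,\alpha)$.

### 2.1 Assumptions on the losses and the feedback

**Assumption 1 (Losses).** Let $\alpha\ge1$ and $k=\lceil\alpha\rceil-1$. The losses $f_1,\dots,f_T$ are fixed in advance and belong to the class $\mathcal F_\alpha$ of $\max\{k,1\}$ times differentiable functions on $\mathcal X$ with
$$
|f|\le1,\qquad \|\nabla f\|\le1,\qquad \|\nabla^kf(x)-\nabla^kf(y)\|\le\|x-y\|^{\alpha-k}.
$$

For $\alpha=1$, the gradient need not be continuous. The class $\mathcal F_\alpha$ is convex. If $P_z$ is the degree-$k$ Taylor polynomial of $f\in\mathcal F_\alpha$ at $z$, then
$$
|f(y)-P_z(y)|\le\|y-z\|^\alpha,\qquad \|\nabla f(y)-\nabla P_z(y)\|\le\|y-z\|^{\alpha-1}. \tag{1}
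$$
Since $f$ is absolutely continuous on segments, for $s\sim\mathrm{Unif}[0,1]$ we also have
$$
\mathbb E_s\big\langle\nabla f(a+s(a'-a)),\,a'-a\big\rangle=f(a')-f(a). \tag{2}
$$

**Assumption 2 (Feedback).** After playing $y_t$, the learner receives $(v_t,g_t)$ with $|v_t|\le1$ and $\|g_t\|\le1$. Given the past and the learner's random choices in round $t$, its mean is $(f_t(y_t),\nabla f_t(y_t))$.

Our upper bounds allow any such feedback. Our lower bounds hold even for exact feedback.

### 2.2 Minimax regret

**Definition 1.** The regret of a randomized learner is
$$
\mathsf{Regret}_T:=\mathbb E\sum_{t=1}^Tf_t(y_t)-\min_{x\in\mathcal X}\sum_{t=1}^Tf_t(x).
$$
The minimax regret $R_T(d,\alpha)$ is the infimum over learners with exact feedback of the supremum of $\mathsf{Regret}_T$ over loss sequences in $\mathcal F_\alpha$.

## 3 General framework: chains of anchors

An *anchor chain* consists of finite sets $A_0,\dots,A_L\subset\mathcal X$ and fixed Markov transition rules from $A_j$ to $A_{j-1}$. The points of $A_L$ are the candidates. We delete any point that cannot be reached from $A_L$.

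> **Algorithm 1: General scheme with a chain of anchors**
>
> **Input:** an anchor chain, and positive probabilities $\gamma_0,\dots,\gamma_L$ summing to one.
>
> For $t=1,\dots,T$:
> 1. Receive a distribution $p_t$ on $A_L$ from the online learner (5), and draw $a_L\sim p_t$.
> 2. Draw $a_{L-1},\dots,a_0$ by the transition rules. *(These rules are ours to design.)*
> 3. Independently draw a level $J$ with $\Pr(J=j)=\gamma_j$, and $s\sim\mathrm{Unif}[0,1]$.
> 4. If $J=0$, play $y_t=a_L$. Otherwise play $y_t=a_{J-1}+s(a_J-a_{J-1})$.
> 5. Observe $(v_t,g_t)$ and send the estimate $\ell_t$ in (4) to the online learner.

### 3.1 Loss estimates and the online learner

Let $r_j>0$ be an upper bound on $\|a_j-a_{j-1}\|$. When $J\ge1$, put $z=\langle g_t,a_J-a_{J-1}\rangle$. Define the nonnegative scores
$$
\xi_j=\mathbf 1\{J=j\}\frac{r_j+z}{\gamma_j}\quad(j\ge1),\qquad
\xi_0=\begin{cases}(1+v_t)/\gamma_0,&J=0,\\ (r_J-z)/\gamma_J,&J\ge1.\end{cases} \tag{3}
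$$
Up to additive constants, $\xi_j$ estimates $f_t(a_j)-f_t(a_{j-1})$ and $\xi_0$ estimates $f_t(a_0)$. The score $\xi_0$ takes the value at the candidate and subtracts the changes along the chain, which avoids the cost of playing $a_0$ often.

Let $M_j(x,a)=\Pr(a_j=a\mid a_L=x)$, so that $pM_j$ is the law of $a_j$ when $a_L\sim p$. The estimated loss of $x\in A_L$ is
$$
\ell_t(x)=\sum_{j=0}^L\xi_j\,\frac{M_j(x,a_j)}{(p_tM_j)(a_j)}. \tag{4}
$$
The online learner is follow-the-regularized-leader over distributions on $A_L$, with one step size $\eta_j$ per level:
$$
p_t=\arg\min_p\Big\{\sum_{\tau<t}\langle p,\ell_\tau\rangle+\Psi(p)\Big\},\qquad
\Psi(p)=-\sum_{j=0}^L\frac2{\eta_j}\sum_{a\in A_j}\sqrt{(pM_j)(a)}. \tag{5}
$$

### 3.2 Conversion guarantees

**Definition 2 (Probe costs).** For $j\ge1$, the probe cost at level $j$ is
$$
\kappa_j:=\sup_{f\in\mathcal F_\alpha,\ x\in A_L}\Big(\mathbb E[f(y_t)\mid a_L=x,\ J=j]-f(x)\Big).
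$$
The discretization error is $\omega:=\sup_{f\in\mathcal F_\alpha}(\min_{A_L}f-\min_{\mathcal X}f)$.

**Lemma 1 (Generic conversion).** Suppose that $\gamma_0\ge1/2$, and let $n_0\le\dots\le n_L$ satisfy $|A_j|\le n_j$. With the step sizes given in Appendix A, Algorithm 1 satisfies
$$
\mathsf{Regret}_T\le T\omega+8\sqrt{Tn_0}+\sum_{j=1}^L\Big(T\gamma_j\kappa_j+12\,r_j\sqrt{Tn_j/\gamma_j}\Big).
$$

*Proof.* See Appendix A. ∎

The term $\sqrt{Tn_0}$ is the regret of an ordinary bandit on the coarsest anchors. Each further level adds a price for probing and a price for estimation.

### 3.3 A ready-to-use regret guarantee

Let $q=d+2\alpha-2\ge1$. Let $H$ and $h$ be the smallest integer powers of two with $H\ge T^{-1/(q+6)}$ and $h\ge T^{-1/q}$. Then $h\le H\le1$. Set
$$
L=\log_2\frac Hh,\qquad h_j=2^{-j}H,\qquad \gamma_j=\frac1{10}\big(Th_j^q\big)^{-1/3}\ \ (1\le j\le L),\qquad \gamma_0=1-\sum_{j=1}^L\gamma_j. \tag{6}
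$$
Since $\gamma_j\le2^{-(L-j)/3}/10$ for $j\ge1$, we have $\gamma_0\ge1/2$.

Put $b_j=T^{2/3}h_j^{(\alpha+2-d)/3}$. Direct substitution gives
$$
T\gamma_jh_j^\alpha=\frac{b_j}{10},\qquad \frac{Th_j^{2-d}}{\gamma_j}=10\,b_j^2\qquad(1\le j\le L), \tag{7}
$$
and
$$
b_0\asymp\sqrt{TH^{-d}}\asymp T^{\rho(d,\alpha+2)},\qquad b_L\asymp Th^\alpha\asymp T^{\rho(d-2,\alpha)}. \tag{8}
$$

> **Theorem 2 (Generic regret guarantee).** Use the parameters (6). Suppose that the anchor chain satisfies
> $$|A_j|\le Ch_j^{-d},\qquad r_j\le Ch_j,\qquad \kappa_j\le Ch_j^\alpha,\qquad \omega\le Ch^\alpha.$$
> Then Algorithm 1 has regret $O(T^\theta)$ if $d\ne\alpha+2$, and $O(T^{2/3}\log T)$ if $d=\alpha+2$.

*Proof.* By Lemma 1, (7) and (8), the regret is $O(\sum_{j=0}^Lb_j)$. The sequence $b_j$ is geometric. If $d\ne\alpha+2$, its ratio is a constant other than one, so its sum is $O(b_0+b_L)=O(T^\theta)$. Otherwise each of its $O(\log T)$ terms equals $T^{2/3}$. ∎

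## 4 Warm-up: two simple ways to choose the anchors

In this section we take $A_j=(h_j\mathbb Z)^d\cap\mathcal X$, so $|A_j|\le(2/h_j)^d$. In particular, (5) is a convex program in $O(T)$ variables.

### 4.1 Option I handles Lipschitz losses

> **Option I.** Obtain $a_{j-1}$ by rounding each coordinate of $a_j$ down to a multiple of $h_{j-1}$.

**Corollary 2.** For $\alpha=1$, Option I attains the bounds of Theorem 2.

*Proof.* We can take $r_j=\sqrt d\,h_j$. A probe at level $j$ lies within distance $\sum_{i\ge j}r_i\le2\sqrt d\,h_j$ of $a_L$. Lipschitz continuity gives $\kappa_j\le2\sqrt d\,h_j$ and $\omega\le\sqrt d\,h$. ∎

### 4.2 Option II handles smooth losses

Under Option I, even a linear loss charges order $h_j$ for a probe. Random anchors remove this charge.

> **Option II.** Obtain $a_{j-1}$ by moving each coordinate of $a_j$ that is an odd multiple of $h_j$ by $\pm h_j$, with fresh fair signs.

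The anchors stay in $\mathcal X$ because $0$ and $1$ are even multiples of $h_j$ for $j\ge1$.

**Corollary 3.** For every $\alpha\in[1,2]$, Option II attains the bounds of Theorem 2.

*Proof.* For $\alpha\le2$ the Taylor polynomial in (1) is affine. Hence every random $y\in\mathcal X$ with mean $x$ satisfies
$$
\mathbb Ef(y)\le f(x)+\mathbb E\|y-x\|^\alpha.
$$
The sequence $a_L,\dots,a_0$ is a martingale, so $\mathbb E[y_t\mid a_L,J]=a_L$. The distance bounds of Corollary 2 still hold, and therefore $\kappa_j\le(2\sqrt d\,h_j)^\alpha$. Rounding a minimizer of $f$ without bias to the corners of its grid cell gives $\omega\le(\sqrt d\,h)^\alpha$. ∎

## 5 The minimax regret for every order of smoothness

### 5.1 Option III: downhill anchors

For $\alpha>2$, no fixed rule can probe at distance $h_j$ from a candidate $x$ at cost $O(h_j^\alpha)$. The loss $c\|\cdot-x\|^2$ already charges order $h_j^2$.

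We therefore pass by minimax duality to a Bayesian game, in which the learner knows the expected loss $\bar f$. The anchors may now depend on $\bar f$, and we join them by curves that avoid climbing it. The next lemma shows that a bounded number of anchors per cube suffices.

**Lemma 4 (Downhill anchors).** Let $f\in\mathcal F_\alpha$, and let $Q\subset\mathcal X$ be a closed axis-parallel cube of side $r$. There is a set $S(Q)\subset Q$ of at most $C$ points with the following property. Every $x\in Q$ is joined to a point of $S(Q)$ by a path in $Q$ of length at most $Cr$ on which $f\le f(x)+Cr^\alpha$.

*Proof.* See Appendix B.1. ∎

> **Option III.** Apply Lemma 4 to $\bar f$ and a dyadic cube $Q$ of side $h_{j-1}$ containing $a_j$. Follow the resulting path from $a_j$ to a point $a_{j-1}\in S(Q)$. To probe level $j$, play a uniformly random point of this path.

> **Theorem 3.** For every $\alpha>2$ and $d\ge1$, there is a learner with regret $O(T^\theta\log T)$ under Assumptions 1 and 2.

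*Proof.* See Appendix B. ∎

### 5.2 A matching lower bound

> **Theorem 4.** For every $\alpha\ge1$ and $d\ge1$, we have $R_T(d,\alpha)\ge cT^\theta$. A learner that sees only exact gradients also has worst-case regret at least $cT^{2/3}$.

*Proof sketch.* Take $r^{-d}$ wells of width $r$, separated by a plateau of height about $r^\alpha$. Lower one unknown well by $\varepsilon$, so that the gradient changes only on the plateau around it. Add a fresh random affine function in each round.

Testing a well through its values takes about $\varepsilon^{-2}$ plays. Testing it through gradients takes about $r^2\varepsilon^{-2}$ plays, each of which costs about $r^\alpha$. The choices $\varepsilon\asymp r^\alpha$ and $\varepsilon\asymp r^{\alpha+2}$ give the two exponents. Appendix C contains the complete proof. ∎

Corollary 3 and Theorems 3 and 4 together prove Theorem 1:
$$
cT^\theta\le R_T(d,\alpha)\le CT^\theta\log T,
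$$
and the logarithm is absent when $\alpha\le2$ and $d\ne\alpha+2$.

### 5.3 What the rates say about feedback

The threshold $d=\alpha+2$ also determines whether function values are useful.

**Corollary 5.** Let $\alpha\in[1,2]$. If the learner sees gradients only, the minimax regret is of order $T^{\max\{2/3,\,\rho(d-2,\alpha)\}}$, up to a factor $O(\log T)$ when $d=\alpha+2$.

*Proof.* The lower bound follows from Theorem 4. For the upper bound, use (6) with $H=2$, so that $A_0=\{0\}$. Send every point of $A_1$ to $0$, and use Option II at the other levels. Then $r_1=\sqrt d$ and $\kappa_1\le2$.

The $j=0$ term of (4) is constant in $x$, so $v_t$ never affects the algorithm. The proof of Theorem 2 again bounds the regret by $O(\sum_jb_j)$, now with $b_0\asymp T^{2/3}$. ∎

Thus values improve the exponent exactly when $d<\alpha+2$.

There is also an offline consequence. For a fixed Lipschitz loss and $d\ge4$, returning a uniformly random play gives expected error $\varepsilon$ after $O(\varepsilon^{-d})$ noisy gradients. Global minimization needs this many queries even without noise (Nemirovski and Yudin, 1983).

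## 6 Discussion

Free anchors turn a tool for finding stationary points into one for global regret minimization, and they yield the optimal exponent for every dimension and order of smoothness. Several questions remain.

**The logarithm.** Our bounds differ by a factor of at most $O(\log T)$ when $d=\alpha+2$ or $\alpha>2$. We do not know whether any part of this factor is necessary.

**An explicit algorithm for $\alpha>2$.** The learner of Theorem 3 solves a minimax problem over $\mathcal F_\alpha$ in each round, and we make no claim about its running time. An algorithm as simple as Option II would be preferable.

**Higher-order feedback.** It is natural to ask what a Hessian at the played point is worth. In low dimension, the answer may require a different order of derivative at each range of scales.

## References

- K. Ahn, G. Magakyan, A. Cutkosky. General framework for online-to-nonconvex conversion: Schedule-free SGD is also effective for nonconvex optimization. arXiv preprint, 2024.
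- J.-Y. Audibert, S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- N. Cesa-Bianchi, P. Gaillard, C. Gentile, S. Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. *COLT*, 2017.
- N. Cesa-Bianchi, G. Lugosi, G. Stoltz. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.
- E. M. Chayti, T. El Bakkali, O. Saadi. Nonsmooth nonconvex optimization from noisy comparisons: Unbiased gap estimation and the price of preference feedback. arXiv:2602.05622, 2026.
- A. Cutkosky, H. Mehta, F. Orabona. Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*, 2023.
- L. Erez, T. Koren. Towards best-of-all-worlds online learning with feedback graphs. *NeurIPS*, 2021.
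- K. Fan. Minimax theorems. *Proceedings of the National Academy of Sciences*, 1953.
- D. Foster, A. Rakhlin, A. Sekhari, K. Sridharan. On the complexity of adversarial decision making. *NeurIPS*, 2022.
- P. Hall, A. Yatchew. Nonparametric estimation when data on derivatives are available. *Annals of Statistics*, 2007.
- E. Hazan, K. Singh, C. Zhang. Efficient regret minimization in non-convex games. *ICML*, 2017.
- R. Kleinberg. Nearly tight bounds for the continuum-armed bandit problem. *NeurIPS*, 2004.
- R. Kleinberg, A. Slivkins, E. Upfal. Multi-armed bandits in metric spaces. *STOC*, 2008.
- G. Kornowski. The complexity of finding stationary points in nonsmooth nonconvex optimization. arXiv:2609.17780, 2026.
- G. Kornowski, O. Shamir. An algorithm with optimal dimension-dependence for zero-order nonsmooth nonconvex stochastic optimization. *JMLR*, 2024.
- T. Lattimore, A. György. Mirror descent and the information ratio. *COLT*, 2021.
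- Y. Liu, Y. Wang, A. Singh. Smooth bandit optimization: Generalization to Hölder space. *AISTATS*, 2021.
- O.-A. Maillard, R. Munos. Online learning in adversarial Lipschitz environments. *ECML PKDD*, 2010.
- M. Martin, P. Mertikopoulos, T. Rahier, H. Zenati. Nested bandits. *ICML*, 2022.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- C. Podimata, A. Slivkins. Adaptive discretization for adversarial Lipschitz bandits. *COLT*, 2021.
- C.-H. Rhee, P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- S. Shekhar, T. Javidi. Significance of gradient information in Bayesian optimization. *AISTATS*, 2021.
- A. Suggala, P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020.
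- Y. Xu, A. Zeevi. Bayesian design principles for frequentist sequential learning. *ICML*, 2023.
- Y. Yomdin, G. Comte. *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer, 2004.
- J. Zhang, H. Lin, S. Jegelka, S. Sra, A. Jadbabaie. Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*, 2020.
- M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

# Appendix

## A Proof of the generic conversion (Lemma 1)

The regularizer $\Psi$ is strictly convex because $M_L$ is the identity. The minimizer $p_t$ has full support. Otherwise, mixing in the uniform distribution with a small weight $\tau$ would lower the $j=L$ term by order $\sqrt\tau$. The other terms are convex and bounded, so they would rise by at most a multiple of $\tau$. Thus (4) is well defined, and $\Psi$ is differentiable at $p_t$.

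### A.1 Moments of the estimates

Condition on the past, and write $f=f_t$ and $\bar r=\sum_{j\ge1}r_j$. By (2) and Assumption 2, for $j\ge1$,
$$
\mathbb E[\xi_j\mid a_0,\dots,a_L]=r_j+f(a_j)-f(a_{j-1}).
$$
In the same way,
$$
\mathbb E[\xi_0\mid a_0,\dots,a_L]=1+f(a_L)+\sum_{j\ge1}\big(r_j-f(a_j)+f(a_{j-1})\big)=1+\bar r+f(a_0).
$$

Put $F_j(x)=\sum_aM_j(x,a)f(a)$, so that $F_L=f$ on $A_L$. Since $a_j$ has law $p_tM_j$, the Markov property gives
$$
\begin{aligned}
\mathbb E\,\ell_t(x)&=\sum_{j=0}^L\sum_{a\in A_j}M_j(x,a)\,\mathbb E[\xi_j\mid a_j=a]\\
&=1+\bar r+F_0(x)+\sum_{j\ge1}\big(r_j+F_j(x)-F_{j-1}(x)\big)=f(x)+1+2\bar r.
\end{aligned} \tag{9}
$$
From (3) we also have $\mathbb E[\xi_j^2\mid a_0,\dots,a_L]\le\sigma_j^2$, where
$$
\sigma_j^2=\frac{4r_j^2}{\gamma_j}\quad(j\ge1),\qquad \sigma_0^2=\frac4{\gamma_0}+\sum_{j\ge1}\sigma_j^2.
$$
We choose $\eta_j=\sqrt2/(\sigma_j\sqrt T)$.

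### A.2 Regret of the online learner

Let $\Phi_t$ be the objective in (5), and let $D$ be the Bregman divergence of $\Psi$. Since $p_t$ is a minimizer in the relative interior of the simplex, $\Phi_t(p)=\Phi_t(p_t)+D(p,p_t)$ for every distribution $p$. Hence
$$
\Phi_{t+1}(p_{t+1})=\Phi_t(p_t)+D(p_{t+1},p_t)+\langle p_{t+1},\ell_t\rangle.
$$
Sum over $t$, compare $p_{T+1}$ with the point mass at $x\in A_L$, and use $-\sum_j2\sqrt{n_j}/\eta_j\le\Psi\le0$. This gives
$$
\sum_t\big(\langle p_t,\ell_t\rangle-\ell_t(x)\big)\le\sum_j\frac{2\sqrt{n_j}}{\eta_j}+\sum_t\big(\langle p_t-p_{t+1},\ell_t\rangle-D(p_{t+1},p_t)\big). \tag{10}
$$

Fix $t$, and write $P_j=p_tM_j$ and $P_j'=p_{t+1}M_j$. Then
$$
\langle p_t-p_{t+1},\ell_t\rangle=\sum_j\big(P_j(a_j)-P_j'(a_j)\big)\frac{\xi_j}{P_j(a_j)},\qquad
D(p_{t+1},p_t)=\sum_j\sum_a\frac{\big(\sqrt{P_j(a)}-\sqrt{P_j'(a)}\big)^2}{\eta_j\sqrt{P_j(a)}}.
$$
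For scalars $P>0$ and $P',w\ge0$, the inequality $P-P'\le2\sqrt P(\sqrt P-\sqrt{P'})$ and completion of the square give
$$
(P-P')w-\frac{(\sqrt P-\sqrt{P'})^2}{\eta\sqrt P}\le\eta P^{3/2}w^2.
$$
Apply this with $w=\xi_j/P_j(a_j)$. The $t$-th term of the last sum in (10) is then at most $\sum_j\eta_j\xi_j^2/\sqrt{P_j(a_j)}$. Its conditional mean is at most
$$
\sum_j\eta_j\sigma_j^2\sum_a\sqrt{P_j(a)}\le\sum_j\eta_j\sigma_j^2\sqrt{n_j}.
$$

Take expectations in (10) and use (9). Since $\sigma_0\le2\sqrt2+\sum_{j\ge1}\sigma_j$ and $n_0\le n_j$,
$$
\mathbb E\sum_t\big(\langle p_t,f_t\rangle-f_t(x)\big)\le\sum_{j=0}^L2\sigma_j\sqrt{2Tn_j}\le8\sqrt{Tn_0}+12\sum_{j\ge1}r_j\sqrt{Tn_j/\gamma_j}.
$$
By Definition 2, $\mathbb Ef_t(y_t)\le\mathbb E\langle p_t,f_t\rangle+\sum_{j\ge1}\gamma_j\kappa_j$. Finally, the average of the losses lies in $\mathcal F_\alpha$, so restricting the comparator to $A_L$ costs at most $T\omega$. ∎

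## B Proof of the upper bound for higher smoothness (Theorem 3)

### B.1 Proof of Lemma 4

We use the following facts from Yomdin and Comte (2004, Chapter 4). Suppose that a subset of $[0,1]^d$ is defined by at most $m$ polynomial equations and inequalities, each of degree at most $m$. Then it has at most $C(d,m)$ connected components. Moreover, any two points of a component are joined within it by a path of length at most $C(d,m)$.

By (1), $f$ is within $Cr^\alpha$ of a polynomial $P$ of degree at most $k$ on $Q$. Rescale $Q$ to the unit cube. It suffices to find paths of length at most $C$ on which $P\le P(x)$.

For each of the $3^d$ relatively open faces of $Q$, including its interior and its vertices, consider the set of critical points of $P$ restricted to that face. This set has at most $C$ components. The polynomial $P$ is constant on each of them, since its derivative along any rectifiable path in the set vanishes. Let $S(Q)$ contain one point from each such component, for every face.

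Given $x$, let $U$ be the component of $\{y\in Q:P(y)\le P(x)\}$ that contains $x$, and let $x'$ minimize $P$ on $U$. The sublevel set has finitely many components, all compact. So every point of $Q$ near $x'$ either lies in $U$ or has $P>P(x)$. Thus $x'$ is a local minimizer of $P$ on $Q$, and hence a critical point on its own face.

The critical component containing $x'$ is connected, and $P\equiv P(x')$ on it. It therefore lies in $U$. Hence $U$ contains a point of $S(Q)$, and we join $x$ to that point within $U$. ∎

### B.2 Reduction to a one-round Bayesian problem

A *prior* consists of a finitely supported distribution $p$ on $\mathcal X$ and a function $f_x\in\mathcal F_\alpha$ for each $x$ in its support. Define
$$
\bar f=\sum_xp(x)f_x,\qquad u_x=\bar f-f_x,\qquad I(y)=\sum_xp(x)\big(u_x(y)^2+\|\nabla u_x(y)\|^2\big).
$$
The next lemma is a version of a known duality (Lattimore and György, 2021; Foster et al., 2022; Xu and Zeevi, 2023). We include a proof for our setting.

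**Lemma 6.** Let $\alpha>2$ and $\varepsilon,\lambda>0$. Suppose that every prior admits a distribution $\mu$ on $\mathcal X$ with
$$
\int\bar f\,d\mu-\sum_xp(x)f_x(x)\le\varepsilon+\lambda\int I\,d\mu. \tag{11}
$$
Then some learner has regret at most $T\varepsilon+C(1+\lambda\log T)$.

*Proof.* **A finite game.** Let $A$ be the grid of mesh $1/T$ in $\mathcal X$. By (1), all Taylor polynomials of functions in $\mathcal F_\alpha$ are bounded by $C$ on $\mathcal X$. Since $k\ge2$, equivalence of norms on polynomials gives $\|\nabla^2f\|\le C$. Thus $I$ is $C$-Lipschitz. We may therefore round $\mu$ to $A$ at an additive cost of $C(1+\lambda)/T$ in (11).

We compress the feedback as follows. Choose one of the $d+1$ coordinates of $(v_t,g_t)$ uniformly, and draw a random sign whose mean is that coordinate. Let $o$ be the pair of index and sign. Its law $\mathsf P_f(o\mid y)$ depends only on $f$ and $y$, and it is affine in $f$. Pinsker's inequality gives
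$$
\sum_xp(x)\,\mathrm{KL}\big(\mathsf P_{f_x}(\cdot\mid y)\,\big\|\,\mathsf P_{\bar f}(\cdot\mid y)\big)\ge\frac{I(y)}{2(d+1)}. \tag{12}
$$

**One round.** Put $\Lambda=2(d+1)\lambda$, and fix a distribution $\pi$ on $A$ with full support. A *strategy* is a distribution $\mu$ on $A$ together with distributions $\pi'(\cdot\mid y,o)$ on $A$ whose entries are at least $1/(T|A|)$. For $f\in\mathcal F_\alpha$ and $x\in A$, let
$$
\Gamma(f,x)=\sum_y\mu(y)f(y)-f(x)-\Lambda\sum_{y,o}\mu(y)\,\mathsf P_f(o\mid y)\log\frac{\pi'(x\mid y,o)}{\pi(x)}.
$$
In the variables $\mu(y)$ and $w(y,o,x)=\mu(y)\pi'(x\mid y,o)$, the strategies form a compact convex set. On this set $\Gamma$ is convex, because $\mu\log(\mu/w)$ is jointly convex. It is also continuous, because the logarithms are bounded.

Fan's minimax theorem (1953) permits exchanging a minimum over a compact convex set with a supremum over a convex set, for a payoff that is convex and continuous in the first variable and affine in the second. Hence
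$$
\min_{\text{strategies}}\ \sup_{f,x}\Gamma(f,x)=\sup_\nu\ \min_{\text{strategies}}\mathbb E_\nu\Gamma,
$$
where $\nu$ ranges over finitely supported laws of $(f,x)$.

Such a law defines a prior, with $p$ the marginal of $x$ and $f_x=\mathbb E_\nu[f\mid x]\in\mathcal F_\alpha$. Take the rounded $\mu$ from (11). Let $\pi'$ be the posterior of $x$ given $(y,o)$, mixed with the uniform distribution with weight $1/T$. By (12),
$$
\mathbb E\log\frac{\pi'(x\mid y,o)}{\pi(x)}\ge\log\Big(1-\frac1T\Big)+\mathrm{KL}(p\,\|\,\pi)+\frac{\int I\,d\mu}{2(d+1)}.
$$
So $\mathbb E_\nu\Gamma\le\varepsilon+C(1+\lambda)/T$. Consequently, for each $\pi$, a single strategy achieves this bound for all $(f,x)$.

**All rounds.** Start with $\pi_1$ uniform. In round $t$, use the strategy for $\pi_t$: play $y_t\sim\mu$ and set $\pi_{t+1}=\pi'(\cdot\mid y_t,o_t)$. When we sum $\mathbb E\,\Gamma(f_t,x)$ over $t$, the logarithms telescope. The regret against any $x\in A$ is therefore at most $T\varepsilon+C(1+\lambda)+\Lambda\log|A|$. Rounding the comparator to $A$ costs at most $\sqrt d$. ∎

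### B.3 Option III solves the Bayesian problem

Use the parameters (6). We may assume that $L\ge1$, since otherwise $T\le C$. Fix a prior. For each $x$ in the support of $p$, set $a_L(x)=x$ and construct $a_{L-1}(x),\dots,a_0(x)$ by Option III.

Make all choices of cubes and paths deterministically, so that the $j$-th path depends only on $a_j(x)$. For $j<L$, the anchor $a_j(x)$ takes at most $Ch_j^{-d}$ values.

For $j\ge1$, let $Y_j(x)$ be uniform with respect to arc length on the $j$-th path, or its only point if the path is constant. Let $Y_0(x)=x$. Let $\mu_j$ be the law of $Y_j(x)$ when $x\sim p$, and set
$$
\mu=\sum_{j=0}^L\gamma_j\mu_j,\qquad I_j=\int I\,d\mu_j.
$$
Lemma 4 and a geometric sum give $\bar f(Y_j(x))\le\bar f(x)+Ch_j^\alpha$ for $j\ge1$. Therefore
$$
\int\bar f\,d\mu-\sum_xp(x)f_x(x)\le C\sum_{j\ge1}\gamma_jh_j^\alpha+\mathbb E_{x\sim p}\,u_x(x). \tag{13}
$$
We bound the last term through the decomposition
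$$
u_x(x)=u_x(a_0(x))+\sum_{j=1}^L\big[u_x(a_j(x))-u_x(a_{j-1}(x))\big].
$$

We need two inequalities. First, integrating along a path gives, for every $C^1$ function $u$ and fixed $x$,
$$
|u(a_j(x))-u(a_{j-1}(x))|\le Ch_j\,\mathbb E\|\nabla u(Y_j(x))\|. \tag{14}
$$
Second, partition the support of $p$ into $n$ classes. Draw $x\sim p$, and then draw $x'$ from $p$ conditioned on the class of $x$. For any function $\varphi$, Cauchy–Schwarz gives
$$
\mathbb E\,\varphi(x,x')=\sum_{\text{classes }B}\ \sum_{x,x'\in B}\frac{p(x)p(x')}{p(B)}\varphi(x,x')\le\Big(n\sum_{x,x'}p(x)p(x')\varphi(x,x')^2\Big)^{1/2}. \tag{15}
$$
For $\varphi(x,x')=\mathbb E\|\nabla u_x(Y_j(x'))\|$, the right side is at most $\sqrt{nI_j}$. For $\varphi(x,x')=|u_x(x')|$, it is at most $\sqrt{nI_0}$.

**The coarsest anchor.** Partition by $a_0$. Since $a_0(x)=a_0(x')$, we can apply (14) to $u_x$ along the chain of $x'$. Together with (15), this gives
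$$
\mathbb E\,u_x(a_0(x))\le CH^{-d/2}\Big(\sqrt{I_0}+\sum_{j\ge1}h_j\sqrt{I_j}\Big).
$$

**The links $1\le j<L$.** Partition by $a_j$. The points $x$ and $x'$ then have the same $j$-th path. By (14) and (15), this link contributes at most $C\sqrt{h_j^{2-d}I_j}$.

**The last link.** Partition by the cube $Q$ of side $2h$ chosen for $x$, and condition on $Q$. Let $\mu_Q$ be the conditional law of $Y_L(x)$, which is supported in $Q$. By (1), there are polynomial vector fields $G_x$ of degree less than $k$ with $\|\nabla u_x-G_x\|\le Ch^{\alpha-1}$ on $Q$.

Let $e_1,\dots,e_N$ be an orthonormal basis of the subspace of $L^2(\mu_Q)$ spanned by polynomials of degree less than $k$, and let $K=\sum_ie_i^2$. Then $\int K\,d\mu_Q=N\le C$, and
$$
\|G_x(y)\|\le\sqrt{K(y)}\,\|G_x\|_{L^2(\mu_Q)}\quad\text{for $\mu_Q$-almost every }y.
$$
Cauchy–Schwarz now gives
$$
\mathbb E\big[\|G_x(Y_L(x))\|\ \big|\ Q\big]\le\Big(N\,\mathbb E\big[\|G_x(Y_L(x'))\|^2\ \big|\ Q\big]\Big)^{1/2}.
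$$
Put $W_Q=\mathbb E[\|\nabla u_x(Y_L(x'))\|^2\mid Q]$. Replacing $G_x$ by $\nabla u_x$ on both sides yields
$$
\mathbb E\big[\|\nabla u_x(Y_L(x))\|\ \big|\ Q\big]\le Ch^{\alpha-1}+C\sqrt{W_Q}.
$$
Write $p(Q)$ for the probability of the class of $Q$. We have $\sum_Qp(Q)^2W_Q\le I_L$, and there are at most $h^{-d}$ cubes. Hence $\sum_Qp(Q)\sqrt{W_Q}\le\sqrt{h^{-d}I_L}$. By (14), the last link contributes at most $Ch^\alpha+C\sqrt{h^{2-d}I_L}$.

**Conclusion.** Let
$$
V=\frac{H^{-d}}{\gamma_0}+\sum_{j\ge1}\frac{h_j^{2-d}}{\gamma_j}.
$$
Add the three bounds, use $H^{-d}\le h_j^{-d}$, and apply Cauchy–Schwarz with weights $\gamma_j$. For every $\lambda>0$,
$$
\mathbb E\,u_x(x)\le Ch^\alpha+C\Big(V\int I\,d\mu\Big)^{1/2}\le Ch^\alpha+\frac{CV}\lambda+\lambda\int I\,d\mu.
$$
By (13), condition (11) holds with $\varepsilon=C(h^\alpha+\sum_{j\ge1}\gamma_jh_j^\alpha+V/\lambda)$.

Choose $\lambda=\sqrt{TV/\log T}$. By Lemma 6, (7) and (8), the regret is at most
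$$
C\sum_{j=0}^Lb_j+C\Big(\log T\sum_{j=0}^Lb_j^2\Big)^{1/2}.
$$
Since $b_j\le\max\{b_0,b_L\}\le CT^\theta$ and $L=O(\log T)$, this is $O(T^\theta\log T)$. ∎

## C Proof of the lower bound (Theorem 4)

### C.1 The hard instances

Fix a $C^\infty$ function $\chi:\mathbb R^d\to[0,1]$ that equals one on $\{\|x\|\le1/4\}$ and is supported in $\{\|x\|<1/2\}$. Let $m\ge8$ be an integer and $r=1/m$. Let $z_1,\dots,z_{m^d}$ be the centers of the cubes of side $r$ that tile $\mathcal X$.

The open balls $B_i$ of radius $r/2$ around the points $z_i$ are disjoint. Call the closed ball of radius $r/4$ around $z_i$ the *core* of $B_i$, and call the rest of $B_i$ its *shell*.

For a small constant $c_1$ and $0<\varepsilon\le c_1r^\alpha$, define
$$
F_0(x)=c_1r^\alpha\Big(1-\sum_i\chi\big(2(x-z_i)/r\big)\Big),\qquad \psi_i(x)=\varepsilon\,\chi\big((x-z_i)/r\big),\qquad F_i=F_0-\psi_i.
$$
These functions have the following properties:

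- $\min F_0=0$, and $F_0=c_1r^\alpha$ outside the cores.
- For $i\ge1$, $\min F_i=-\varepsilon$, and $F_i\ge0$ outside $B_i$.
- $\nabla\psi_i$ vanishes outside the shell of $B_i$.

For $j\le k+1$, the derivatives of order $j$ of each $F_i$ are bounded by $Cc_1r^{\alpha-j}$. Hence
$$
\|\nabla^kF_i(x)-\nabla^kF_i(y)\|\le Cc_1r^{\alpha-k}\min\{1,\|x-y\|/r\}\le Cc_1\|x-y\|^{\alpha-k}.
$$
We fix $c_1$ so small that $F_i\in\frac12\mathcal F_\alpha$ for all $i\ge0$.

In instance $i$, the losses are
$$
f_t(x)=F_i(x)+\zeta_{t,0}+\sum_{l=1}^d\zeta_{t,l}\,x_l.
$$
The variables $\zeta_{t,l}$ are independent, with density $w^{-1}\cos^2(\pi\zeta/(2w))$ on $[-w,w]$, where $w=1/(2d+2)$. The affine part has mean zero and belongs to $\frac12\mathcal F_\alpha$. Thus every realized loss lies in $\mathcal F_\alpha$. Write $\mathbb P_i$ and $\mathbb E_i$ for probability and expectation in instance $i$.

### C.2 Information in the feedback

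Given $y$, exact feedback is equivalent to the vector
$$
\big(f_t(y)-\langle\nabla f_t(y),y\rangle,\ \nabla f_t(y)\big)=\zeta_t+\big(F_i(y)-\langle\nabla F_i(y),y\rangle,\ \nabla F_i(y)\big).
$$
Its laws in instances $0$ and $i$ differ by a shift $\Delta$ with $\|\Delta\|^2\le C(\psi_i(y)^2+\|\nabla\psi_i(y)\|^2)$.

Recall that the Hellinger affinity of two densities $p,p'$ is $\int\sqrt{pp'}$. Let $1-e_i(y)$ be the affinity of these two laws. The square root $\phi$ of the density of $\zeta_t$ is Lipschitz and compactly supported. Therefore
$$
e_i(y)=\tfrac12\|\phi-\phi(\cdot-\Delta)\|_{L^2}^2\le C\varepsilon^2\Big(\mathbf 1\{y\in B_i\}+r^{-2}\,\mathbf 1\{y\in\text{shell of }B_i\}\Big). \tag{16}
$$

Let $E_i$ be the event that $\sum_te_i(y_t)\le1/32$ and at most $T/2$ plays fall in $B_i$.

**Lemma 7.** Every learner satisfies $\mathbb P_i(E_i)\ge\mathbb P_0(E_i)-1/4$.

*Proof.* Condition on the learner's random seed. Halt the learner just before any play that would push $\sum_te_i(y_t)$ above $1/32$. The halted transcript determines whether $E_i$ occurs.

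We claim that, from any history with remaining budget $b$, the two laws of the rest of the transcript have affinity at least $1-b$. This is immediate when no play remains. If the next play uses budget $e\le b$, backward induction bounds the affinity below by
$$
(1-e)\big(1-(b-e)\big)\ge1-b.
$$
So the halted transcripts have affinity at least $31/32$. Their total variation distance is then at most $\sqrt{1-(31/32)^2}\le1/4$. ∎

### C.3 Completing the proof

Suppose that a learner has regret at most $\varepsilon T/8$ on every loss sequence. The affine noise in round $t$ is centered and independent of $y_t$. Hence, for all $i\ge0$,
$$
\mathbb E_i\sum_t\big(F_i(y_t)-\min F_i\big)\le\varepsilon T/8. \tag{17}
$$
For $i=0$, this bounds the expected number of plays in all shells together by $\varepsilon T/(8c_1r^\alpha)$. Averaging (16) over $i\ge1$ gives
$$
r^d\sum_i\mathbb E_0\sum_te_i(y_t)\le C\big(T\varepsilon^2r^d+T\varepsilon^3r^{d-2-\alpha}\big). \tag{18}
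$$

Suppose that the right side of (18) is at most $1/256$. At most one ball can receive more than $T/2$ plays. By Markov's inequality, the average of $\mathbb P_0(E_i)$ over $i$ is therefore at least $1-\frac18-r^d\ge\frac34$.

By Lemma 7, some $i$ has $\mathbb P_i(E_i)\ge1/2$. The sum in (17) is always nonnegative, and on $E_i$ it is at least $\varepsilon T/2$. Its expectation is thus at least $\varepsilon T/4$, a contradiction.

We conclude that $R_T(d,\alpha)\ge\varepsilon T/8$ whenever $\varepsilon\le c_1r^\alpha$ and the right side of (18) is at most $1/256$. Recall that $q=d+2\alpha-2$. For a small enough constant $c_2$, both of the following choices qualify.

1. Take $m=\max\{8,\lceil T^{1/q}\rceil\}$ and $\varepsilon=c_2r^\alpha$. The two terms in (18) are $c_2^2Tr^{q+2}\le c_2^2$ and $c_2^3Tr^q\le c_2^3$. This gives $R_T\ge cT^{1-\alpha/q}=cT^{\rho(d-2,\alpha)}$.

2. Take $m=\max\{8,\lceil T^{1/(q+6)}\rceil\}$ and $\varepsilon=c_2r^{\alpha+2}$. The two terms are $c_2^2Tr^{q+6}\le c_2^2$ and $c_2^3Tr^{q+6}\le c_2^3$. This gives $R_T\ge cT^{1-(\alpha+2)/(q+6)}=cT^{\rho(d,\alpha+2)}$.

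Together they prove $R_T(d,\alpha)\ge cT^\theta$.

If the learner sees only gradients, the shift between the two laws has norm $\|\nabla\psi_i(y)\|$. The first terms in (16) and (18) then disappear. Taking $m=8$ and $\varepsilon=c_2T^{-1/3}$ gives worst-case regret at least $cT^{2/3}$. ∎
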